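\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\P{\mathbb P}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\cF{\mathcal F}
\def\cG{\mathcal G}
\def\cH{\mathcal H}
\def\cD{\mathcal D}
\def\cL{\mathcal L}
\def\AG{\mathcal A_{\mathcal G}}

\begin{document}

\title{Sharp growth thresholds for the maximum principle of stochastic Volterra integral equations with pure delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study scalar controlled stochastic Volterra equations on $[0,T]$ whose $C^1$ coefficients depend on the state only through $X(s-\delta)$, where $0<\delta<T$. The control interval is compact and the terminal reward is $C^1$ and Lipschitz. Konan and Aman consider the maximum principle for such equations when the coefficients have bounded derivatives. We determine exactly how fast the derivatives may grow if the necessary maximum principle is to hold throughout a growth class. The criterion iterates the growth rate of the coefficients once per delay interval, and its sharpness requires only that this rate be compatible with that of the derivatives. For bounded coefficients with $|\sigma|\le\Sigma$ and derivatives of order $e^{cx^2}$ in the state and the control, the principle holds throughout the class if and only if $c<c^*$. The constant is explicit: $c^*=2\sin^2(\pi/(4N+2))/(\Sigma^2\delta)$ when $T=(N+1)\delta$. For each $c>c^*$ we construct smooth deterministic data whose unique optimal control violates the principle, and we show that $c^*/c$ is the critical H\"older exponent of the performance functional for bounded rewards.
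\end{abstract}

\noindent\textbf{MSC}: Primary: 93E20, 60H20; Secondary: 49K45, 34K50\\[.08in]
\noindent\textbf{Keywords}: Stochastic Volterra integral equations, delay, maximum principle, non-Lipschitz coefficients, loss of regularity.

\section{Introduction}

A maximum principle comes from differentiating a controlled equation with respect to the control, and it is usually proved for coefficients with bounded derivatives. When the system reacts to its state only after a positive delay, this assumption looks too strong. Such an equation can be solved one delay interval at a time, however fast its coefficients grow. We show that the maximum principle nevertheless needs a growth restriction, and we identify that restriction exactly.

To be specific, we consider the problem studied by Konan and Aman \cite{KA}. The state satisfies $X^u=x_0$ on $[-\delta,0]$ and, for $t\in[0,T]$,
\begin{equation}\label{state}
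X^u(t)=x_0(t)+\int_0^t b(t,s,X^u(s-\delta),u(s))\,ds+\int_0^t\sigma(t,s,X^u(s-\delta),u(s))\,dB(s).
\end{equation}
The controller, who may have only partial information, maximizes
\begin{equation}\label{cost}
J(u)=\E\left[\int_0^T f(s,X^u(s-\delta),u(s))\,ds+g(X^u(T))\right].
\end{equation}
Throughout this paper the state is scalar, $T>\delta$, the control takes values in a compact interval, and $g$ is $C^1$ and Lipschitz. We put $N=\lceil T/\delta\rceil-1$.

Maximum principles for stochastic Volterra equations were established by Yong \cite{Y} and, through Hida--Malliavin calculus, by Agram, \O ksendal and Yakhlef \cite{AOY}. Delay differential equations were treated by Chen and Wu \cite{CW} and by \O ksendal, Sulem and Zhang \cite{OSZ}. Volterra equations with delay were treated by Hamaguchi \cite{H} and in \cite{KA}. The results for Volterra equations in \cite{Y,AOY,H,KA} assume coefficients that are globally Lipschitz in the state. For equations without memory, Orrieri \cite{O} allows a dissipative drift of polynomial growth with a Lipschitz diffusion coefficient. Apart from \cite{KA}, these works allow dependence on the present state, which we do not.

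Two earlier ideas enter our proofs. First, induction over delay intervals is known to accommodate polynomial growth in the delayed variable; see Gy\"ongy and Sabanis \cite{GS} for Euler schemes. Second, Hairer, Hutzenthaler and Jentzen \cite{HHJ} showed that a bounded, rapidly oscillating drift evaluated at a Gaussian variable can destroy the H\"older continuity of expectations in the initial point. Our counterexamples use their mechanism. What we add is the exact point at which it defeats the maximum principle, together with a duality argument that remains valid up to that point.

Our first result (Theorem \ref{thmA}) concerns general growth. Let $b,\sigma$ and their $t$-derivatives be $O(\Phi(|x|))$, and let the derivatives of $b,\sigma,f$ in $(x,u)$ be $O(\Psi(|x|))$. Define
\begin{equation}\label{Lambda}
\Lambda_1(r)=r,\qquad \Lambda_{k+1}(r)=r\,\Phi(\Lambda_k(r)).
\end{equation}
The necessary and sufficient maximum principles hold for all such data if
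\begin{equation}\label{growth}
\log\Psi(\Lambda_N(r))=o(r^2)\qquad(r\to\infty).
\end{equation}
If \eqref{growth} fails and $\Phi'=O(\Psi)$, the necessary principle fails for some deterministic data. Thus polynomial coefficients are allowed on every horizon, in both drift and diffusion, with no sign condition. The class of exponential growth is allowed exactly when $T\le2\delta$. Each larger multiple of $\delta$ is the critical horizon for some fractional iterate of the exponential.

Our second result (Theorem \ref{thmB}) gives the sharp constant when $\Phi\equiv1$, $|\sigma|\le\Sigma$ and $\Psi(x)=e^{cx^2}$. The necessary principle holds for all such data if and only if
\begin{equation}\label{cstar}
c<c^*:=\frac1{2\Sigma^2\lambda},
\end{equation}
where $\lambda$ is the largest eigenvalue of the matrix $\big((T-j\delta)\wedge(T-k\delta)\big)_{1\le j,k\le N}$. The derivative of the state can already fail to be square integrable when $c>c^*/2$, so the usual $L^2$ duality cannot reach \eqref{cstar}. For $c>c^*$ our counterexample has bounded, deterministic, smooth data and works under any information. At $c=c^*$ it has random coefficients and deterministic controls.

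Section 2 fixes the setting and recalls the duality formula. Section 3 solves the adjoint equation under an integrability condition, and Section 4 deduces the two maximum principles. Section 5 builds the counterexamples. The two thresholds are proved in Sections 6 and 7.

\section{Formulation of the problem}

Let $B$ be a real Brownian motion, $(\cF_t)$ its augmented filtration, and $\E_s=\E[\,\cdot\mid\cF_s]$. Let $(\cG_t)$ be a subfiltration satisfying the usual conditions and $U$ a nondegenerate compact interval. The set $\AG$ of admissible controls consists of the $U$-valued c\`adl\`ag $(\cG_t)$-adapted processes. The function $x_0$ is deterministic and continuous on $[-\delta,T]$.

Let $\Phi,\Psi:[0,\infty)\to[1,\infty)$ be continuous and nondecreasing. We make the following assumptions, with some constant $K$.
\begin{description}
\item[(H1)] The coefficients $b,\sigma$ are progressively measurable in $(s,\omega)$ and $C^1$ in $(t,x,u)\in[0,T]\times\R\times U$, and $|\varphi|+|\partial_t\varphi|\le K\Phi(|x|)$ for $\varphi=b,\sigma$.
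\item[(H2)] The function $f$ is progressively measurable and $C^1$ in $(x,u)$, with $|f(s,0,u)|\le K$. Moreover $|\varphi_x|+|\varphi_u|\le K\Psi(|x|)$ for $\varphi=b,\sigma,f$.
\item[(H3)] The function $g$ is $\cF_T$-measurable and $C^1$ in $x$, with $|g'|\le K$ and $\E|g(0)|<\infty$.
\end{description}
We call $(U,\cG,x_0,b,\sigma,f,g)$ a \emph{system}. For fixed $T$ and $\delta$, we write $\mathcal C(\Phi,\Psi)$ for the class of systems that satisfy (H1)--(H3) for some $K$. Constants denoted by $C$ may change from line to line and never depend on the controls.

We use the following notation.
\begin{itemize}
\item $\tau_0=0$ and $\tau_k=T-(N+1-k)\delta$ for $1\le k\le N+1$. Thus $0<\tau_1\le\delta$ and $\tau_{N+1}=T$.
\item $I_k=(\tau_k,\tau_{k+1}]$ for $0\le k\le N$. If $s\in I_k$, then $s-\delta\le\tau_k$.
\item $S_k^u=\sup_{-\delta\le t\le\tau_k}|X^u(t)|$.
\item $\nu$ is Lebesgue measure on $[0,T]$ plus a unit mass at $T$.
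\end{itemize}

\begin{lemma}\label{osc}
Let $\gamma(t,s)$ be progressively measurable in $(s,\omega)$ and $C^1$ in $t$, with $|\gamma|+|\partial_t\gamma|\le K$. Then $M(t)=\int_0^t\gamma(t,s)\,dB(s)$ has a continuous version. There are $a,C>0$, depending only on $K$ and $T$, such that
\[
\E\exp\Big(\frac a{t_1-t_0}\sup_{t_0\le t\le t_1}|M(t)-M(t_0)|^2\Big)\le C,\qquad 0\le t_0<t_1\le T.
\]
\end{lemma}
\begin{proof}
The stochastic Fubini theorem gives
\[
M(t)=\int_0^t\gamma(s,s)\,dB(s)+\int_0^tV(r)\,dr,\qquad V(r)=\int_0^r\partial_r\gamma(r,s)\,dB(s).
\]
Put $d=t_1-t_0$. By the exponential martingale inequality, the largest increment of the first term between $t_0$ and $t\le t_1$ exceeds $z$ in modulus with probability at most $2e^{-z^2/(2K^2d)}$. Likewise $\P(|V(r)|>z)\le2e^{-z^2/(2K^2T)}$. The squared increment of the second term is at most $dT$ times the average of $V^2$ over $[t_0,t_1]$. The inequalities of Jensen and Cauchy--Schwarz finish the proof.
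\end{proof}

If $X^u$ is known and continuous on $[-\delta,\tau_k]$, the integrands in \eqref{state} are known and locally bounded on $[0,\tau_{k+1}]$. By Lemma \ref{osc} and localization, \eqref{state} therefore has a unique continuous adapted solution, whatever $\Phi$ and $\Psi$ are.

We need the duality formula below the exponent $2$. The next statement is standard: it follows from martingale representation, the inequalities of Doob and Burkholder--Davis--Gundy, and the density of $L^2$ in $L^\rho$ (see \cite{RY}).

\begin{proposition}[Representation and duality in $L^\rho$]\label{rep}
Let $1<\rho\le2$ and $F\in L^\rho(\cF_T)$. There is a unique progressively measurable process $\cD F$ such that $\E_tF=\E F+\int_0^t\cD_sF\,dB(s)$, and
\begin{equation}\label{bdg}
\E\Big[\sup_s|\E_sF|^\rho+\Big(\int_0^T|\cD_sF|^2ds\Big)^{\rho/2}\Big]\le C_\rho\,\E|F|^\rho.
\end{equation}
If $\alpha,\gamma$ are progressively measurable and $\int_0^T(\alpha^2+\gamma^2)\,ds$ is a bounded random variable, then
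\begin{equation}\label{iso}
\E\Big[F\int_0^T\big(\alpha(s)\,ds+\gamma(s)\,dB(s)\big)\Big]=\E\int_0^T\big(\alpha(s)\E_sF+\gamma(s)\cD_sF\big)ds.
\end{equation}
\end{proposition}

For $F\in L^2$, the Clark--Ocone formula identifies $\cD_sF$ with the process $\E[D_sF\mid\cF_s]$ used in \cite{AOY,KA}. If $A$ is $\cF_{t_0}$-measurable and both $F$ and $AF$ are in $L^\rho$, uniqueness gives
\begin{equation}\label{pull}
\E_s(AF)=A\,\E_sF,\qquad \cD_s(AF)=A\,\cD_sF\qquad\text{for a.e. }s>t_0.
\end{equation}

\section{Time-advanced adjoint equation}

Fix $u\in\AG$ and write $X=X^u$. For an adapted process $h\in L^\rho(\nu\otimes\P)$ with $\rho>1$, define the Hamiltonian
\begin{equation}\label{ham}
\cH(s,x,v)=f(s,x,v)+\int_{[s,T]}\big(b(t,s,x,v)\,\E_sh(t)+\sigma(t,s,x,v)\,\cD_sh(t)\big)\,\nu(dt).
\end{equation}
We write $\cH_x(s)$, $\cH_u(s)$, $b_x(t,s)$ and so on for derivatives evaluated at $(X(s-\delta),u(s))$. The \emph{adjoint equation} requires that $\cH_x$ be integrable and that
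\begin{equation}\label{adj}
h(T)=g'(X(T)),\qquad h(t)={\bf 1}_{[0,T-\delta]}(t)\,\E_t\cH_x(t+\delta)\quad\text{for a.e. }t<T.
\end{equation}
It has at most one solution. Indeed, $h$ is prescribed on $I_N$, and its values on $(\tau_k,T]$ determine those on $I_{k-1}$.

\begin{remark}
The integrated form \eqref{ham} is that of \cite{Y,H}. Put $F(t)=h(T)+\int_t^Th(r)\,dr$, $p(t)=\E_tF(t)$ and $q(t,s)=\cD_sF(t)$. Then
\[
p(t)=g'(X(T))+\int_t^Th(s)\,ds-\int_t^Tq(t,s)\,dB(s),
\]
and integration by parts in $t$ turns \eqref{ham} into
\[
f+b(s,s)p(s)+\sigma(s,s)q(s,s)+\int_s^T\big(\partial_tb(t,s)\,\E_sp(t)+\partial_t\sigma(t,s)\,q(t,s)\big)dt.
\]
This is the form used in \cite{AOY} and, with time shifted by $\delta$, in \cite{KA}. We have inserted the conditional expectations that make it adapted. No result of those papers is used below.
\end{remark}

Our positive results rest on one condition.
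\begin{description}
\item[(H4)] For some $\rho_0\in(1,2]$, \quad $\displaystyle\sup_{u_1,\dots,u_N\in\AG}\E\prod_{k=1}^N\Psi(S_k^{u_k})^{\rho_0}<\infty$.
\end{description}
Given a second control $v\in\AG$, set
\[
W_k=\Psi(S_k^u\vee S_k^v),\qquad\Pi=W_0W_1\cdots W_N.
\]
Then $1\le W_0\le\dots\le W_N$, the weight $W_0$ is a constant, and $W_k$ is $\cF_{\tau_k}$-measurable. Under (H4), $\Pi$ is bounded in $L^{\rho_0}$ uniformly in $u$ and $v$. The estimates below keep the product $\Pi$ intact, because separating its factors by H\"older's inequality would lose the constant \eqref{cstar}.

\begin{lemma}\label{fwd}
Let $Y$ be progressively measurable and zero on $[-\delta,0]$. Suppose that
\[
Y(t)=\int_0^t\alpha(t,s)\,ds+\int_0^t\gamma(t,s)\,dB(s),\qquad t\in[0,T],
\]
where the kernels are jointly measurable, progressively measurable in $(s,\omega)$, and
\begin{equation}\label{lin}
|\alpha(t,s)|+|\gamma(t,s)|\le C_0W_k\big(1+|Y(s-\delta)|\big),\qquad s\in I_k.
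\end{equation}
Put $A_k=W_k(1+\|Y\|_{L^4(0,\tau_k)})$. There is a random variable $\Xi$, each of whose moments is bounded in terms of $C_0,T,\delta$, such that
\[
A_k\le W_0\cdots W_k\,\Xi\quad(0\le k\le N),\qquad |Y(T)|\le\|Y\|_{L^4(\nu)}\le\Pi\,\Xi.
\]
\end{lemma}
\begin{proof}
We have $A_0=W_0$. Suppose that $A_0,\dots,A_k$ are finite almost surely. For $j\le k$ the variable $A_j$ is $\cF_{\tau_j}$-measurable, and
\begin{equation}\label{norm}
\int_{I_j}W_j^2\big(1+|Y(s-\delta)|\big)^2ds\le CA_j^2.
\end{equation}
By the Burkholder--Davis--Gundy inequality, every moment of
\[
\zeta_j(t)=\int_{I_j\cap[0,t]}A_j^{-1}\big(\alpha(t,s)\,ds+\gamma(t,s)\,dB(s)\big)
\]
is bounded uniformly in $t$. On $[0,\tau_{k+1}]$ we have $Y=\sum_{j\le k}A_j\zeta_j$, and $1\le A_0\le\dots\le A_k$. Hence
\[
1+\|Y\|_{L^4([0,\tau_{k+1}],\nu)}\le A_k\Big(1+\sum_{j\le k}\|\zeta_j\|_{L^4(\nu)}\Big).
\]
The lemma follows by induction, with $\Xi=\big(1+\sum_{j\le N}\|\zeta_j\|_{L^4(\nu)}\big)^{N+1}$.
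\end{proof}

By (H1) and (H2), $|b|+|\sigma|+|f|\le C(1+|x|)\Psi(|x|)$. So the lemma applies to $Y=X-x_0$, and shows that $J$ is finite under (H4).

\begin{theorem}[Adjoint equation and duality]\label{dual}
Assume {\rm(H1)--(H4)} and let $1<\rho<\rho_0$. Then \eqref{adj} has a unique solution $h\in L^\rho(\nu\otimes\P)$, and $\cH_x,\cH_u\in L^\rho(ds\otimes\P)$. For every $Y$ as in Lemma \ref{fwd},
\begin{equation}\label{duality}
\begin{split}
\E[g'(X(T))Y(T)]={}&\E\int_0^T\!\!\int_{[s,T]}\big(\alpha(t,s)\E_sh(t)+\gamma(t,s)\cD_sh(t)\big)\,\nu(dt)\,ds\\
&-\E\int_0^T\cH_x(s)Y(s-\delta)\,ds,
\end{split}
\end{equation}
and all the integrals converge absolutely.
\end{theorem}
\begin{proof}
Let $\Gamma(s)=1+\int_{[s,T]}(|\E_sh(t)|+|\cD_sh(t)|)\,\nu(dt)$. By (H2),
\begin{equation}\label{Hbound}
|\cH_x(s)|+|\cH_u(s)|\le KW_k\Gamma(s),\qquad s\in I_k.
\end{equation}
We show by descending induction on $k$ that $h$ is defined on $(\tau_k,T]$ and that, for every $\cF_{\tau_k}$-measurable $A\ge0$,
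\begin{equation}\label{back}
\E\int_{(\tau_k,T]}|Ah(t)|^\rho\,\nu(dt)\le C\,\E\big[(AW_{k+1}\cdots W_N)^\rho\big].
\end{equation}
For $k=N$ this holds because $h=0$ on $(\tau_N,T)$ and $|h(T)|\le K$.

Assume \eqref{back} for some $k$. By \eqref{pull}, \eqref{bdg} and H\"older's inequality in the time variables,
\begin{equation}\label{back2}
\E\int_{I_k}(A\Gamma(s))^\rho\,ds\le C\,\E\big[(AW_{k+1}\cdots W_N)^\rho\big].
\end{equation}
With $A=W_k$, this and \eqref{Hbound} give $\cH_x,\cH_u\in L^\rho(I_k\times\Omega)$. If $k\ge1$, then $I_{k-1}+\delta\subset I_k$, so \eqref{adj} defines $h$ on $I_{k-1}$. Let $A\ge0$ be $\cF_{\tau_{k-1}}$-measurable. The conditional Jensen inequality and \eqref{back2}, applied to $AW_k$, give
\[
\E\int_{I_{k-1}}|Ah(t)|^\rho dt\le C\,\E\int_{I_k}(AW_k\Gamma(s))^\rho ds\le C\,\E\big[(AW_k\cdots W_N)^\rho\big].
\]
Adding \eqref{back} completes the induction.

Now let $A_k$ and $\zeta_k$ be as in the proof of Lemma \ref{fwd}. By that lemma and \eqref{back},
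\[
\int_{(\tau_k,T]}\E|A_kh(t)|^\rho\,\nu(dt)\le C\,\E\big[(\Pi\,\Xi)^\rho\big]<\infty.
\]
Using \eqref{norm}, the Cauchy--Schwarz inequality in $s$, \eqref{pull} and \eqref{bdg}, we obtain
\[
\E\int_{I_k}W_k\big(1+|Y(s-\delta)|\big)\Gamma(s)\,ds\le C\,\E A_k+C\int_{(\tau_k,T]}\|A_kh(t)\|_{L^\rho(\Omega)}\,\nu(dt)<\infty.
\]
This proves absolute convergence on the right of \eqref{duality}. Also $A_kh\zeta_k\in L^1(\nu\otimes\P)$, since $\zeta_k$ has all moments and vanishes on $[0,\tau_k]$.

For $\nu$-a.e. $t>\tau_k$, apply \eqref{iso} to $F=A_kh(t)$ and $\zeta_k(t)$, and cancel $A_k$ by \eqref{pull}:
\[
\E[h(t)A_k\zeta_k(t)]=\E\int_{I_k\cap[0,t]}\big(\alpha(t,s)\E_sh(t)+\gamma(t,s)\cD_sh(t)\big)ds.
\]
Summing over $k$ and integrating in $t$ shows that $\E\int hY\,d\nu$ equals the double integral in \eqref{duality}. On the other hand, \eqref{adj} gives
\[
\E\int hY\,d\nu=\E[g'(X(T))Y(T)]+\E\int_0^T\cH_x(s)Y(s-\delta)\,ds.\qedhere
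\]
\end{proof}

\section{Sufficient and necessary maximum principles}

The first-order condition for $u$ is
\begin{equation}\label{VI}
\E[\cH_u(s)\mid\cG_s]\,(z-u(s))\le0\quad\text{for all }z\in U,\qquad ds\otimes\P\text{-a.e.}
\end{equation}

\begin{theorem}[Sufficient maximum principle]\label{suff}
Assume {\rm(H1)--(H4)}. Let $u\in\AG$ satisfy \eqref{VI}, and suppose that $g$ and $\cH(s,\cdot,\cdot)$ are concave almost everywhere. Then $u$ is optimal.
\end{theorem}
\begin{proof}
Let $v\in\AG$. By the mean value theorem, $Y=X^v-X$ satisfies \eqref{lin}, where $\alpha$ and $\gamma$ are the differences of the coefficients. The concavity of $g$ and \eqref{duality} give
\[
J(v)-J(u)\le\E\int_0^T\big(\cH(s,X^v(s-\delta),v(s))-\cH(s,X(s-\delta),u(s))-\cH_x(s)Y(s-\delta)\big)ds.
\]
By the concavity of $\cH$, this is at most $\E\int_0^T\cH_u(s)(v(s)-u(s))\,ds\le0$.
\end{proof}

\begin{theorem}[Necessary maximum principle]\label{nec}
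Assume {\rm(H1)--(H4)}. For $u,v\in\AG$ and $\beta=v-u$,
\begin{equation}\label{grad}
\lim_{\varepsilon\downarrow0}\frac{J(u+\varepsilon\beta)-J(u)}{\varepsilon}=\E\int_0^T\cH_u(s)\beta(s)\,ds.
\end{equation}
Every optimal control satisfies \eqref{VI}.
\end{theorem}
\begin{proof}
Let $Y^\varepsilon=(X^{u+\varepsilon\beta}-X)/\varepsilon$. This process has the form considered in Lemma \ref{fwd}, with
\[
\alpha=b_x^\varepsilon(t,s)Y^\varepsilon(s-\delta)+b_u^\varepsilon(t,s)\beta(s),\qquad
\gamma=\sigma_x^\varepsilon(t,s)Y^\varepsilon(s-\delta)+\sigma_u^\varepsilon(t,s)\beta(s).
\]
Here the superscript on a derivative denotes its average over the segment joining the two state-control pairs. Thus \eqref{lin} holds with $C_0$ independent of $\varepsilon$ and with the weights $W_k^\varepsilon$ of the pair $(u,u+\varepsilon\beta)$. The corresponding products $\Pi^\varepsilon\Xi^\varepsilon$ are bounded in $L^\rho$ for $1<\rho<\rho_0$. Let $Y$ solve the same linear equation with $b_x,b_u,\sigma_x,\sigma_u$. It is constructed interval by interval, and it also satisfies \eqref{lin}.

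Suppose that $Y^\varepsilon(t)\to Y(t)$ in probability for each $t\le\tau_k$, which is trivial for $k=0$. The norms $\|Y^\varepsilon\|_{L^4(\nu)}$ are bounded in probability, so $\|Y^\varepsilon-Y\|_{L^2(0,\tau_k)}\to0$ in probability. Fix $t\le\tau_{k+1}$. On $[0,t]$ the averaged derivatives converge in $ds\otimes\P$-measure and are bounded by $KW_k^\varepsilon$, which is bounded in probability. Hence they converge in $L^4(0,t)$ in probability. The kernels $\alpha,\gamma$ then converge in $L^2(0,t)$ in probability, and so $Y^\varepsilon(t)\to Y(t)$ in probability. By induction this holds for all $t\le T$.

The same argument shows that the difference quotients of the random reward in \eqref{cost} converge in probability. They are bounded by $C\Pi^\varepsilon\Xi^\varepsilon$, hence uniformly integrable. The limit in \eqref{grad} is therefore
\[
\E\Big[g'(X(T))Y(T)+\int_0^T\big(f_x(s)Y(s-\delta)+f_u(s)\beta(s)\big)ds\Big].
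\]
By \eqref{duality}, this equals the right side of \eqref{grad}.

Let $u$ be optimal. Take $\beta(s)={\bf 1}_E{\bf 1}_{[t_0,t_1)}(s)(z-u(s))$ with $E\in\cG_{t_0}$ and $z\in U$. By \eqref{grad} and a monotone class argument, $\cH_u(s)(z-u(s))$ has nonpositive integral over every $(\cG_t)$-predictable set. Since $L^2(\cF_T)$ is separable, $\cG_{s-}=\cG_s$ for all but countably many $s$. This gives \eqref{VI} for the two endpoints of $U$, and hence for all $z$.
\end{proof}

From now on we say that \emph{the maximum principle holds} for a system if $J$ is finite, \eqref{adj} is solvable for each admissible control, and each optimal control satisfies \eqref{VI}. In all our counterexamples the adjoint equation at the optimal control is solvable, and \eqref{VI} itself fails.

\section{Construction of counterexamples}

Take $U=[-1,1]$, a small $w\in(0,\tau_1)$, a smooth probability density $\ell_0$ supported in $(0,w)$, and a parameter $\eta\in(0,1]$. The control will act on the terminal state only through
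\[
y^u=\eta\int_0^w\ell_0(s)u(s)\,ds\in[-\eta,\eta].
\]

\begin{lemma}\label{cusp}
Suppose that $X^u(T)=X^0(T)+\Delta(y^u)$ for all $u\in\AG$. Here $\Delta$ is a uniformly bounded random $C^1$ function on $[-1,1]$ with $\Delta(0)=0$, which is independent of $\cG_w$ and does not depend on $\eta$. Let $G\ge0$ be $C^1$ and Lipschitz with $G(0)=0$, and set
\[
f(s,x,u)=\eta\ell_0(s)u-u^2,\qquad g(x)=-G(x-X^0(T)),\qquad P(y)=\E\,G(\Delta(y)).
\]
\begin{itemize}
\item[(i)] Suppose that $P(y)/|y|\to\infty$ as $y\to0$. Then, for small $\eta$, the control $u=0$ is the unique optimal control up to null sets, its adjoint process is $h=0$, and \eqref{VI} fails.
\item[(ii)] If $\E|\Delta'(0)|=\infty$, some convex $G$ satisfies the hypothesis of {\rm(i)}.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Choose $\eta$ so that $P(y)\ge|y|$ on $[-\eta,\eta]$. By independence,
\begin{equation}\label{Jex}
J(u)=\E\big[y^u-P(y^u)\big]-\E\int_0^Tu(s)^2ds\le-\E\int_0^Tu(s)^2ds,
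\end{equation}
while $J(0)=0$. We have $f_x=0$ and $g'(X^0(T))=-G'(0)=0$, so $h=0$ solves \eqref{adj}. Then $\cH_u(s)=\eta\ell_0(s)$ is positive on an interval, and \eqref{VI} fails for $z=1$.

(ii) Let $\mu(y)=\E|\Delta(y)|$. Fatou's lemma gives $\mu(y)/|y|\to\infty$ as $y\to0$. So there is a bounded, continuous, nondecreasing function $\chi$ with $\chi(0)=0$ and $\chi(|y|)\ge(|y|/\mu(y))^{1/2}$ for small $y\ne0$. Take $G(x)=\int_0^{|x|}\chi$. For small $y$ we have $\mu(y)\ge2|y|$, and Jensen's inequality gives
\[
P(y)\ge G(\mu(y))\ge\tfrac12\mu(y)\chi(|y|)\ge\tfrac12|y|\big(\mu(y)/|y|\big)^{1/2}.\qedhere
\]
\end{proof}

If the term $\eta\ell_0(s)u$ is removed from $f$ in (i), then $\cH_u=0$ at $u=0$, while the derivative of $J$ in the direction $\beta=1$ is $-\infty$. So the equivalence between critical points of $J$ and of the Hamiltonian, which is the form of the necessary principle in \cite{KA}, also breaks down in our examples.

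We next use the dependence of the kernels on $t$ to store several random variables in one scalar trajectory. Let $(N+4)w<\tau_1$ and put
\[
a_k=\tau_k-(N+2-k)w,\qquad 1\le k\le N+1.
\]
Then $a_1>3w$, $a_{k+1}=a_k+w+\delta$ and $a_{N+1}=T-w$. Choose the following smooth functions.
\begin{itemize}
\item For $k\le N$, functions $\kappa_k,\tilde\kappa_k$ with values in $[0,1]$ and disjoint supports in $(a_k,a_k+w)$, each equal to $1$ on some open interval.
\item A function $\tilde\kappa_{N+1}$ that vanishes for $t\le T-w$ and equals $1$ at $T$.
\item For $1\le k\le N$, probability densities $\ell_k$ and $\tilde\ell_k$ supported in $\{s:\kappa_k(s-\delta)=1\}$ and $\{s:\tilde\kappa_k(s-\delta)=1\}$ respectively. Their supports lie in $(a_k+\delta,a_{k+1})$.
\end{itemize}
Let $b_k(s,x,u)$ and $\sigma_k(s,x)$ vanish for $s\ge a_k$. Take $x_0=0$ and
\begin{equation}\label{coef}
b=\sum_{k=1}^{N+1}\tilde\kappa_k(t)\,b_k(s,x,u),\qquad
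\sigma=\sum_{k=1}^N\big(\kappa_k(t)+\tilde\kappa_k(t)\big)\sigma_k(s,x).
\end{equation}
Write $y_k=\int_0^Tb_k(s,X(s-\delta),u(s))\,ds$ and $Z_k=\int_0^T\sigma_k(s,X(s-\delta))\,dB(s)$. Both integrals are complete before $\kappa_k$ or $\tilde\kappa_k$ becomes nonzero. Therefore
\[
X(t)=\sum_{k=1}^N\big(\kappa_k(t)Z_k+\tilde\kappa_k(t)(Z_k+y_k)\big)+\tilde\kappa_{N+1}(t)\,y_{N+1},\qquad X(T)=y_{N+1}.
\]
Thus $X(s-\delta)$ equals $Z_k$ on the support of $\ell_k$, and equals $Z_k+y_k$ on the support of $\tilde\ell_k$. In particular,
\begin{equation}\label{step}
b_{k+1}=\big(\tilde\ell_k(s)-\ell_k(s)\big)\psi(x)\quad\Longrightarrow\quad y_{k+1}=\psi(Z_k+y_k)-\psi(Z_k).
\end{equation}

\section{The exact growth condition}

\begin{theorem}[Growth threshold]\label{thmA}
Let $\Lambda_N$ be defined by \eqref{Lambda}.
\begin{itemize}
\item[(i)] If \eqref{growth} holds, every system in $\mathcal C(\Phi,\Psi)$ satisfies {\rm(H4)}. Hence Theorems \ref{suff} and \ref{nec} apply to it.
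\item[(ii)] Suppose that \eqref{growth} fails and that $\Phi$ is $C^1$ with $\Phi'\le C\Psi$. Then there are deterministic data in $\mathcal C(\Phi,\Psi)$ for which the maximum principle fails, whatever the filtration $(\cG_t)$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Fix $u$, and let $V_k(t)$ be the contribution of $I_k\cap[0,t]$ to the two integrals in \eqref{state}, divided by $\Phi(S_k^u)$. Its kernels are adapted. They and their $t$-derivatives are bounded by $K$. By Lemma \ref{osc}, the variable
\[
R=\Phi(\|x_0\|_\infty)\Big(\|x_0\|_\infty+\sum_{k=0}^{N-1}\sup_t|V_k(t)|\Big)
\]
satisfies $\E e^{aR^2}\le C$ for some $a>0$ independent of $u$. Since $X^u=x_0+\sum_{j\le k}\Phi(S_j^u)V_j$ on $[0,\tau_{k+1}]$, we have $S_1^u\le R$ and $S_{k+1}^u\le R\,\Phi(S_k^u)$ for $k<N$. Hence $S_k^u\le\Lambda_N(R)$ for all $k\le N$. By \eqref{growth}, $\Psi(S_k^u)\le C_\varepsilon e^{\varepsilon R^2}$ for every $\varepsilon>0$. H\"older's inequality now gives (H4).

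(ii) Let $\phi$ be a $C^1$ extension of $\Phi$ to $\R$ that is bounded, with bounded derivative, on $(-\infty,0]$. Let $e_0$ be smooth, supported in $(w,a_1)$ and of $L^2$ norm one. Put $e_k=\ell_k/\|\ell_k\|_{L^2}$ for $k\ge1$. For a constant $L>0$, take in \eqref{coef}
\[
\sigma_1=Le_0(s),\qquad\sigma_{k+1}=Le_k(s)\phi(x)\quad(1\le k<N).
\]
Then $Z_1=L\xi_1$ and $Z_{k+1}=L\xi_{k+1}\phi(Z_k)$, where the variables $\xi_k=\int e_{k-1}\,dB$ are independent standard Gaussians, independent of $\cF_w$. If $L\xi_k\ge r>0$ for all $k$, then $Z_N\ge\Lambda_N(r)$. Consequently, as $r\to\infty$,
\[
\E\,\Psi(|Z_N|)\ge\Psi(\Lambda_N(r))\exp\Big(-\Big(\frac N{2L^2}+o(1)\Big)r^2\Big).
\]
Since \eqref{growth} fails, the left side is infinite when $L$ is large.

Put $\Theta(x)=\int_0^x\Psi(|z|)\,dz$. As $|\sin|+|\cos|\ge1$, one of the functions $\psi=\sin\Theta$ and $\psi=\cos\Theta$ satisfies $\E|\psi'(Z_N)|=\infty$. With this $\psi$, take
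\[
b_k=0\quad(k<N),\qquad b_N=\eta\ell_0(s)u,\qquad b_{N+1}=(\tilde\ell_N(s)-\ell_N(s))\psi(x).
\]
These coefficients satisfy (H1) and (H2), because $|\psi|\le1$ and $|\psi'(x)|+|\phi'(x)|\le C\Psi(|x|)$. By \eqref{step}, $X^u(T)=\Delta(y^u)$ with $\Delta(y)=\psi(Z_N+y)-\psi(Z_N)$. Lemma \ref{cusp} provides $f$ and $g$. They are deterministic because $X^0(T)=0$.
\end{proof}

\begin{corollary}\label{examples}
The following statements concern the validity of the maximum principle for all systems in $\mathcal C(\Phi,\Psi)$.
\begin{itemize}
\item[(i)] Let $\Phi(x)=(1+x)^m$ with $m>0$, and let $\Psi(x)\ge(1+x)^{m-1}$. The principle holds if and only if $\log\Psi(x)=o(x^{2/d})$, where $d=1+m+\dots+m^{N-1}$. For linear growth the condition is $\log\Psi(x)=o(x^{2/N})$.
\item[(ii)] For $\Phi(x)=\Psi(x)=e^x$, the principle holds if and only if $T\le2\delta$.
\item[(iii)] For each integer $n\ge1$ there is a function $\Phi=\Psi$ for which the principle holds if and only if $T\le(n+1)\delta$.
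\end{itemize}
\end{corollary}
\begin{proof}
In (i) we have $\Lambda_N(r)\sim r^d$. In (ii) we have $\Lambda_1(r)=r$, and $\Lambda_N(r)\ge re^r$ for $N\ge2$.

For (iii) we use the generalized logarithm of \cite{CO}, defined by $\cL(x)=x$ on $[0,1]$ and $\cL(x)=1+\cL(\log x)$ for $x\ge1$. It is increasing, unbounded, concave and $C^1$, and $\cL'\to0$ at infinity. Hence, as $x\to\infty$,
\[
\cL(x^2)-\cL(x)=\cL(\log\log x+\log2)-\cL(\log\log x)\to0.
\]
Choose $a$ with $1/(n+1)<a<1/n$ and put $\Phi(x)=\cL^{-1}(\cL(1+x)+a)$. Then $\log\Phi(x)\le1+x\le\Phi(x)$, and $(\log\Phi)'(x)=\cL'(1+x)/\cL'(\log\Phi(x))\le1$. So $\Phi'\le\Phi$.

For $r\ge1$ we have $\Phi(\Lambda_k)\le\Lambda_{k+1}\le\Phi(\Lambda_k)^2$. It follows that
\[
\cL\big(\log\Phi(\Lambda_N(r))\big)=\cL(r)+Na-1+o(1).
\]
For large $r$, the quantity $\log\Phi(\Lambda_N(r))$ is therefore at most $r$ if $N\le n$, and at least $r^2$ if $N>n$.
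\end{proof}

\section{The sharp constant for bounded coefficients}

For $\Phi\equiv1$, Theorem \ref{thmA} places the threshold at Gaussian growth. Once the size of the noise is fixed, the constant can be found as well. For $\Sigma,c>0$, let $\mathcal B(\Sigma,c)$ consist of the systems in $\mathcal C(1,e^{cx^2})$ with $|\sigma|\le\Sigma$. Recall that $c^*=1/(2\Sigma^2\lambda)$, where $\lambda$ is the largest eigenvalue of $(\tau_j\wedge\tau_k)_{1\le j,k\le N}$.

The inverse of the matrix $(j\wedge k)_{j,k\le N}$ is a second-difference matrix. It has the positive eigenvector $(\sin\frac{k\pi}{2N+1})_k$, with eigenvalue $4\sin^2\frac{\pi}{4N+2}$. Therefore
\[
c^*=\frac{2}{\Sigma^2\delta}\sin^2\frac{\pi}{4N+2}\qquad\text{if }T=(N+1)\delta.
\]
In general $(k-1)\delta<\tau_k\le k\delta$, and so $c^*\sim\pi^2\delta/(8\Sigma^2T^2)$ as $\delta\to0$ with $T$ fixed.

\begin{lemma}\label{gauss}
Assume {\rm(H1)} with $\Phi\equiv1$ and $|\sigma|\le\Sigma$. For $0<c'<c^*$,
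\[
\sup_{u_1,\dots,u_N\in\AG}\E\exp\Big(c'\sum_{k=1}^N(S_k^{u_k})^2\Big)<\infty.
\]
\end{lemma}
\begin{proof}
Let $M_k(t)$ be the stochastic integral in the equation for $X^{u_k}(t)$. Fix times $r_k\le\tau_k$ and put $M=(M_k(r_k))_{k\le N}$. For $z\in\R^N$, the variable $\langle z,M\rangle$ is an It\^o integral whose integrand is bounded by $\Sigma\sum_k|z_k|{\bf 1}_{[0,\tau_k]}$. Hence
\[
\E e^{\langle z,M\rangle}\le\exp\Big(\frac{\Sigma^2}2\sum_{j,k}|z_j||z_k|\,(\tau_j\wedge\tau_k)\Big)\le e^{\Sigma^2\lambda|z|^2/2}.
\]
Averaging over a centered Gaussian $z$ whose covariance is $2a$ times the identity gives
\begin{equation}\label{fixed}
\E e^{a|M|^2}\le(1-a/c^*)^{-N/2},\qquad0<a<c^*.
\end{equation}

Choose $\varepsilon>0$ with $(1+\varepsilon)^2c'<c^*$, and divide $[0,T]$ into $n$ equal cells. Let $m_k$ be the maximum of $|M_k|$ over the grid points in $[0,\tau_k]$. Let $o_k$ be $\|x_0\|_\infty+KT$ plus the largest oscillation of $M_k$ on a cell. Then $S_k^{u_k}\le m_k+o_k$. By H\"older's inequality, the expectation in the statement is at most
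\[
\big\|e^{c'(1+\varepsilon)\sum m_k^2}\big\|_{L^{1+\varepsilon}}\;\big\|e^{c'(1+1/\varepsilon)\sum o_k^2}\big\|_{L^{1+1/\varepsilon}}.
\]
By Lemma \ref{osc}, the second factor is bounded uniformly in the controls once $n$ is fixed large enough. The first is bounded by \eqref{fixed}, summed over the at most $(n+1)^N$ choices of grid points.
\end{proof}

\begin{theorem}[Sharp constant]\label{thmB}
Let $\Sigma,c>0$.
\begin{itemize}
\item[(i)] The maximum principle holds for every system in $\mathcal B(\Sigma,c)$ if and only if $c<c^*$. In that case {\rm(H4)} holds, so Theorem \ref{suff} applies as well.
\item[(ii)] Let $c\ge c^*$ and $0<\theta<c^*/c$. For every system in $\mathcal B(\Sigma,c)$ with bounded $f$ and $g$,
\[
|J(u)-J(v)|\le C\,\|u-v\|_{L^\infty(ds\otimes\P)}^{\theta},\qquad u,v\in\AG.
\]
\item[(iii)] Let $c>c^*$ and $c^*/c<\theta<1$. There are bounded deterministic $C^\infty$ data in $\mathcal B(\Sigma,c)$ such that, for every $(\cG_t)$, the unique optimal control is $u=0$, its adjoint process vanishes, and \eqref{VI} fails. Moreover $J(u)\le J(0)-|u|^\theta$ for all sufficiently small constant controls $u$.
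\end{itemize}
\end{theorem}
\begin{proof}
Write $\Theta(x)=\int_0^xe^{cz^2}dz$.

\emph{Step 1: the positive statements.} If $c<c^*$, choose $\rho_0\in(1,2]$ with $\rho_0c<c^*$. Lemma \ref{gauss} then gives (H4).

For (ii), let $d=\|u-v\|_{L^\infty}>0$ and apply Lemma \ref{fwd} to $(X^v-X^u)/d$. That lemma does not use (H4). The two random rewards differ by at most
\[
C\min(1,d\,\Pi\,\Xi)\le Cd^\theta(\Pi\,\Xi)^\theta.
\]
Since $\theta c<c^*$, Lemma \ref{gauss} bounds $\Pi^\theta$ in $L^\rho$ for some $\rho>1$. This proves (ii).

\emph{Step 2: the example for $c>c^*$.} Let $\psi=\sin\Theta$. Let $\vartheta_k$ be smooth with values in $[0,1]$, supported in $(w,a_k)$ and equal to $1$ on $[2w,a_k-w]$. In \eqref{coef} take
\[
b_1=\eta\ell_0(s)u,\qquad b_{k+1}=(\tilde\ell_k(s)-\ell_k(s))\psi(x),\qquad\sigma_k=\Sigma\vartheta_k(s)\qquad(1\le k\le N).
\]
These coefficients are bounded and smooth, and they satisfy the bounds that define $\mathcal B(\Sigma,c)$. By \eqref{step}, $X^u(T)=\Delta(y^u)$, where $\Delta(y)=y_{N+1}$ is given by
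\[
y_1=y,\qquad y_{k+1}=\psi(Z_k+y_k)-\psi(Z_k).
\]
The vector $Z=(Z_1,\dots,Z_N)$ is centered Gaussian and independent of $\cF_w$. As $w\to0$, its covariance tends to $\Sigma^2(\tau_j\wedge\tau_k)$. Fix $w$ so small that the covariance is invertible with positive entries, and that its largest eigenvalue $\lambda_w$ satisfies $1/(2c\lambda_w)<\theta$. By the Perron--Frobenius theorem, there is a corresponding unit eigenvector $\mathbf e$ with positive entries.

Let $Q_r$ be the set of points $z$ in the cube with center $r\mathbf e$ and side $r^{-2}$ such that $|\cos\Theta(z_k)|\ge\frac12$ for all $k$. On this cube $|z|^2=r^2+O(1/r)$, and the density of $Z$ is at least $C^{-1}e^{-r^2/(2\lambda_w)}$. On each coordinate interval, $\Theta'$ is constant up to a factor $1+O(1/r)$, and the total increase of $\Theta$ tends to infinity with $r$. So the proportion of the cube occupied by $Q_r$ tends to $(2/3)^N$. For large $r$ we get
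\begin{equation}\label{cube}
\P(Z\in Q_r)\ge C^{-1}r^{-2N}e^{-r^2/(2\lambda_w)}.
\end{equation}

If $|x-z|\le e^{-cz^2}$, then $|x^2-z^2|\le C$, and so $|\psi''(x)|\le Ce^{2cz^2}$. By Taylor's formula there is $\varepsilon_0\in(0,1)$ such that
\begin{equation}\label{amp}
\tfrac14e^{cz^2}|y|\le|\psi(z+y)-\psi(z)|\le2e^{cz^2}|y|
\end{equation}
whenever $|\cos\Theta(z)|\ge\frac12$ and $e^{cz^2}|y|\le\varepsilon_0$.

For small $y\ne0$, define $r$ by $|y|e^{cr^2}=2^{-N-1}\varepsilon_0$. On the event $\{Z\in Q_r\}$ we have
\[
2^{-N-2}\varepsilon_0\le|y|e^{c|Z|^2}\le2^{-N}\varepsilon_0.
\]
By induction, the upper bound in \eqref{amp} gives $e^{cZ_k^2}|y_k|\le2^{k-1}|y|e^{c|Z|^2}\le\varepsilon_0$ for $k\le N$. So \eqref{amp} applies at each of the $N$ steps, and its lower bound gives $|\Delta(y)|\ge4^{-N}2^{-N-2}\varepsilon_0$ on this event.

Take $G(x)=1-\cos x$ in Lemma \ref{cusp}. Since $|\Delta|\le2$, estimate \eqref{cube} yields
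\[
P(y)\ge|y|^{1/(2c\lambda_w)+o(1)}\qquad(y\to0).
\]
As $1/(2c\lambda_w)<\theta<1$, statement (iii) follows from Lemma \ref{cusp}(i) and \eqref{Jex}.

\emph{Step 3: the example for $c=c^*$.} Let $(\cG_t)$ be trivial. Take $x_0=1$ and $\sigma=\Sigma$, write $\bar X(t)=1+\Sigma B(t)$, and set
\[
b(t,s,x,u)=\eta\ell_0(s)u+{\bf 1}_{\{s>w+\delta\}}\arctan\big(\Theta(x)-\Theta(\bar X(s-\delta))\big).
\]
Then $b$ is bounded, $|b_x|\le e^{cx^2}$, and $X^0=\bar X$ on $[0,T]$. For $t\ge w$, the difference $V=X^u-\bar X$ solves
\[
V(t)=y^u+\int_w^{(t-\delta)\vee w}\arctan\big(\Theta(\bar X(r)+V(r))-\Theta(\bar X(r))\big)\,dr.
\]
Hence $V(T)=\Delta(y^u)$, with $\Delta$ as in Lemma \ref{cusp}. Moreover $\Delta'(0)=Y(T)$, where
\[
Y(t)=1+\int_w^{(t-\delta)\vee w}e^{c\bar X(r)^2}Y(r)\,dr.
\]
Iterating this equation $N$ times and using $Y\ge1$, we obtain
\begin{equation}\label{simplex}
\Delta'(0)\ge\int_{0<d_N<\dots<d_1<\tau_1-w}\exp\Big(c\sum_{k=1}^N\bar X(\tau_k-d_k)^2\Big)\,\mathrm dd_1\cdots\mathrm dd_N.
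\end{equation}

Fix a point of this simplex. The vector $(\bar X(\tau_k-d_k))_k$ has mean $(1,\dots,1)$. The largest eigenvalue of its covariance is $\Sigma^2\lambda'$ with $\lambda-Nd_1\le\lambda'<\lambda$. Its component $\xi$ along the positive unit eigenvector is Gaussian, with variance $\Sigma^2\lambda'$ and mean $\mu\ge1$. Since $2c\Sigma^2=1/\lambda$, the expectation of the integrand in \eqref{simplex} is at least
\[
\E e^{c\xi^2}=\Big(1-\frac{\lambda'}\lambda\Big)^{-1/2}\exp\Big(\frac{c\mu^2}{1-\lambda'/\lambda}\Big)\ge\exp\Big(\frac{c\lambda}{Nd_1}\Big).
\]
The function $x^{N-1}e^{c\lambda/(Nx)}$ is not integrable at $0$, so $\E|\Delta'(0)|=\infty$. Lemma \ref{cusp} now gives a system in $\mathcal B(\Sigma,c^*)$ for which the principle fails. This completes the proof of (i).
\end{proof}

\begin{remark}
Assumption (A6) of \cite{KA} requires the derivative $Y$ of the state to belong to $L^2(dt\otimes\P)$. The coefficients of Step 2 and estimate \eqref{cube} make sense for every $c>0$. At $u=0$ and in the direction $\beta=1$, we have $Y(t)=\eta\tilde\kappa_{N+1}(t)\prod_k\psi'(Z_k)$ for $t\ge T-w$. By \eqref{cube}, this process is not square integrable if $4c\lambda_w>1$. Thus for $c^*/2<c<c^*$ the maximum principle holds throughout $\mathcal B(\Sigma,c)$, although (A6) fails for some of its members.
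\end{remark}

\begin{remark}
The deterministic counterexamples use degenerate noise and kernels that depend on $t$. The example of Step 3 is an ordinary delay differential equation with nondegenerate additive noise, but its data are random and its controls are deterministic. We make no claim at $c=c^*$ for deterministic data or for full information.
\end{remark}

\end{document}
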